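\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Ccl}{C_{\mathrm{classical}}}
\newcommand{\Cq}{C_{\mathrm{quantum}}}
\newcommand{\Csq}{C_{\textup{super-quantum}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{A short proof of the Quek--Shor capacity separations for two-sender, two-receiver channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quek and Shor introduced two interference channels to show that the sum-capacity depends on whether the senders share classical randomness, entanglement or PR-boxes. We derive their separations from one inequality for parallel CHSH games, by reading a code as a strategy whose questions are the channel outputs. The proof covers every block length and any amount of entanglement between the senders; the receivers are unassisted and decode separately. On the first channel, PR-boxes give $2$ bits per use and entanglement gives at most $\log_2(2+\sqrt2)$. On the second, an erasure channel with parameter $\epsilon$, the entanglement-assisted capacity is $(1+1/\sqrt2)\epsilon+O(\epsilon^2)$. For sufficiently small $\epsilon$ it lies strictly between the classical and the PR-box-assisted capacities.
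\end{abstract}

\maketitle

\section{Introduction}

Bell \cite{Bell} showed that separated observers who share entanglement can produce correlations that shared randomness cannot. The standard example is the CHSH game \cite{CHSH}. Alice and Bob receive uniformly random bits $x$ and $y$, reply with bits $a$ and $b$, and win if $a\oplus b=xy$. Classical players win with probability at most $3/4$. For entangled players the optimum, found by Tsirelson \cite{Tsirelson}, is
\[
\omega:=\cos^2(\pi/8)=\frac{2+\sqrt2}{4}\approx0.854 .
\]
The PR-box of Popescu and Rohrlich \cite{PR} is a hypothetical \emph{super-quantum} device which, on inputs $x,y$, returns a uniformly random winning pair $a,b$. It never loses, yet it cannot be used to signal.

Quek and Shor \cite{QS} carried this hierarchy into network information theory with two interference channels, called Channel I and Channel II and recalled below. Their main result consists of the two separations displayed in the following theorem. We prove it together with new upper bounds on $\Cq$.

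\begin{theorem}
Let $\Ccl$, $\Cq$ and $\Csq$ be the sum-capacities, in bits, when the senders share randomness, arbitrary entanglement and PR-boxes respectively, and the receivers decode separately and without assistance.
\begin{enumerate}
\item On Channel I, $\Cq\le\log_2(2+\sqrt2)$ and $\Csq=2$. Hence
\[ \Ccl\le\Cq<\Csq . \]
\item On Channel II with $0<\epsilon<1$, we have $2\omega\epsilon\le\Cq\le2\omega\epsilon+2\epsilon^2$ and $\Csq\ge2\epsilon$. For all sufficiently small $\epsilon>0$,
\[ \Ccl<\Cq<\Csq . \]
\end{enumerate}
\end{theorem}

The coding strategies are those of \cite{QS}, and the work lies in the upper bounds. For Channel I, \cite{QS} uses a case analysis of input alphabets, a numerical search, and a classical simulation of qubit measurements adapted from \cite{BMT}; this treats one channel use and states of dimension $2\times d$. For Channel II it uses a decomposition of product distributions followed by an optimization in eight variables. Appendix \ref{app:compare} explains why the bounds for Channel II also need repair.

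Later, Yun, Rai and Bae \cite{YRB} analyzed a family containing Channel I, for encodings of one bit per sender into one channel use, by a computer enumeration of the $204160$ vertices of a no-signaling polytope. Separations for other channels built from games appear in \cite{LALS,SLSS} for one receiver and in \cite{HMAD,Nam} for several.

Our upper bounds all come from one observation. Given a possible \emph{output} string, a sender can decode it and then encode the resulting message. If the code is good, this is a good strategy for many CHSH games played at once. We bound such strategies with a weighted form of the CHSH case of the parallel repetition theorem of Cleve, Slofstra, Unger and Upadhyay \cite{CSUU}, which we prove in a few lines.

Section \ref{sec:notation} fixes notation. Section \ref{sec:I} proves the game inequality and part 1 of the theorem, Section \ref{sec:II} proves part 2, and Section \ref{sec:end} lists what remains open.

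\section{Notation}\label{sec:notation}

We write $\log$ for the binary logarithm, $\ln$ for the natural one and $h$ for the binary entropy. All entropies and rates are in bits. On bit strings, the sum $a\oplus b$, the product $xy$ and the complement $\bar x$ are taken coordinatewise, and $s\cdot a=\sum_is_ia_i$.

We use the standard model of an interference channel \cite{EGK}. In a code of length $n$, Alice and Bob hold independent uniform messages $M_1,M_2$ from sets of sizes $N_1,N_2$. Put $N=N_1N_2$. Receiver $j$ sees only $Y_j^n$ and outputs a message $d_j(Y_j^n)$. Let $D$ be the event that both receivers are right. A pair $(R_1,R_2)$ is achievable if there are codes with $N_j\ge2^{nR_j}$ and $\Pr(D)\to1$. The capacity is the supremum of $R_1+R_2$ over achievable pairs. We consider three kinds of encoder.
\begin{itemize}
\item \emph{Classical.} The senders may share randomness. Fixing it to its best value does not lower $\Pr(D)$, so in upper bounds we may take the encoders to be deterministic.
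\item \emph{Quantum.} The senders share a state of any dimension. Each performs a measurement chosen according to the message, and the outcome is the whole input string. By purification and Naimark dilation we may take the state to be pure and the measurements to be projective. Classical codes are a special case.
\item \emph{Super-quantum.} The senders may use shared PR-boxes. One per channel use will suffice.
\end{itemize}

On both channels Alice's input is a pair of bits $X_1=(x,a)$ and Bob's is $X_2=(y,b)$. We use the same letters for the $n$-bit strings sent in a block. Put
\[ \ell=a\oplus b\oplus xy , \]
and say that a channel use is \emph{won} if $\ell=0$.

\section{Channel I}\label{sec:I}

Channel I delivers $x$ and $y$ when the use is won, and flips both otherwise (Table \ref{tab}):
\begin{equation}\label{eq:chI}
Y_1=x\oplus\ell,\qquad Y_2=y\oplus\ell .
\end{equation}

\begin{table}[htbp]
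\centering
\begin{tabular}{|c||c|c|c|c|}\hline
$X_1\backslash X_2$&\textbf{00}&\textbf{01}&\textbf{10}&\textbf{11}\\\hline\hline
\textbf{00}&\underline{00}&11&\underline{01}&10\\\hline
\textbf{01}&11&\underline{00}&10&\underline{01}\\\hline
\textbf{10}&\underline{10}&01&00&\underline{11}\\\hline
\textbf{11}&01&\underline{10}&\underline{11}&00\\\hline
\end{tabular}
\caption{\label{tab}The outputs $(Y_1,Y_2)$ of Channel I \cite{QS}, with the won uses underlined. Channel II delivers an underlined entry with probability $\epsilon$ and erases both bits in every other case.}
\end{table}

\subsection{Capacity of Channel I with PR-boxes}

\begin{lemma}[Super-quantum capacity of Channel I]\label{lem:PR}
$\Csq=2$.
\end{lemma}

\begin{proof}
The senders take $x,y$ to be their message bits and obtain $a,b$ from a PR-box. Then $\ell=0$, so $Y_1=x$ and $Y_2=y$. No code does better, because each receiver sees one bit per use.
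\end{proof}

\subsection{An inequality for parallel CHSH games}

Consider $k$ CHSH games played at once by players who are allowed to pass. They share a state $\ket\psi$. For each question $u\in\{0,1\}^k$, Alice has mutually orthogonal projectors $A^u_a$, one for each answer $a\in\{0,1\}^k$, and she passes on the remaining outcome. Bob has projectors $B^v_b$ in the same way. Let $\alpha(u)$ be the probability that Alice answers question $u$, and $\beta(v)$ the probability that Bob answers question $v$. The probability that both answer and all $k$ games are won is
\[
W(u,v)=\sum_{a\oplus b=uv}\bra\psi A^u_a\otimes B^v_b\ket\psi .
\]

\begin{lemma}[Weighted parallel repetition]\label{lem:game}
For all real functions $f,g$ on $\{0,1\}^k$,
\[
\sum_{u,v}f(u)g(v)W(u,v)\le(2\omega)^k\Big(\sum_uf(u)^2\alpha(u)\Big)^{1/2}\Big(\sum_vg(v)^2\beta(v)\Big)^{1/2}.
\]
\end{lemma}

The Fourier expansion in the proof is taken from \cite{CSUU}. Bounding each term by an operator norm is also a known step; see for example \cite{LPSW}.

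\begin{proof}
For $s\in\{0,1\}^k$ define the vectors
\[
\xi^s_u=f(u)\sum_a(-1)^{s\cdot a}(A^u_a\otimes I)\ket\psi,\qquad
\zeta^s_v=g(v)\sum_b(-1)^{s\cdot b}(I\otimes B^v_b)\ket\psi .
\]
By orthogonality, $\|\xi^s_u\|^2=f(u)^2\alpha(u)$ and $\|\zeta^s_v\|^2=g(v)^2\beta(v)$. The indicator of $a\oplus b=uv$ is $2^{-k}\sum_s(-1)^{s\cdot(a\oplus b\oplus uv)}$, so the left side of the lemma equals
\[
2^{-k}\sum_s\sum_{u,v}K_s(u,v)\,\langle\xi^s_u,\zeta^s_v\rangle,\qquad K_s(u,v):=\prod_i(-1)^{s_iu_iv_i}.
\]
The inner sum is at most $\|K_s\|\,(\sum_u\|\xi^s_u\|^2)^{1/2}(\sum_v\|\zeta^s_v\|^2)^{1/2}$. The matrix $K_s$ is a tensor product. Its $i$th factor is $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, of norm $2$, if $s_i=0$, and $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, of norm $\sqrt2$, if $s_i=1$. Therefore $2^{-k}\sum_s\|K_s\|=2^{-k}(2+\sqrt2)^k=(2\omega)^k$.
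\end{proof}

\subsection{Capacity of Channel I with classical or quantum resources}

\begin{lemma}[Upper bound for Channel I]\label{lem:I}
Every quantum code of length $n$ satisfies $N\Pr(D)\le(2+\sqrt2)^n$. Hence $\Ccl\le\Cq\le\log(2+\sqrt2)<1.772$.
\end{lemma}

\begin{proof}
Every use of the channel satisfies
\begin{equation}\label{eq:identity}
(a\oplus Y_1\bar x)\oplus(b\oplus Y_2\bar y)=Y_1Y_2 .
\end{equation}
Indeed, if $\ell=0$ this reads $a\oplus b=xy$. If $\ell=1$ the left side is $1\oplus xy\oplus\bar x\oplus\bar y=\bar x\bar y$.

Now play $n$ games as follows. On question $u$, Alice encodes the message $d_1(u)$, obtains $(x,a)$, and answers $a\oplus u\bar x$. On question $v$, Bob encodes $d_2(v)$, obtains $(y,b)$, and answers $b\oplus v\bar y$. By \eqref{eq:identity}, they win whenever the channel would map these inputs to $(u,v)$. Lemma \ref{lem:game} with $f=g=1$ gives
\[
N\Pr(D)=\sum_{u,v}\Pr\big(Y_1^n=u,\,Y_2^n=v\;\big|\;M_1=d_1(u),\,M_2=d_2(v)\big)\le\sum_{u,v}W(u,v)\le(4\omega)^n .\qedhere
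\]
\end{proof}

Lemmas \ref{lem:PR} and \ref{lem:I} prove part 1 of the theorem.

\section{Channel II}\label{sec:II}

Fix $0<\epsilon<1$. When a use of Channel II is won, the output is $(Y_1,Y_2)=(x,y)$ with probability $\epsilon$. In every other case both receivers get an erasure symbol.

\subsection{Achievable rates on Channel II}

\begin{lemma}[Lower bounds for Channel II]\label{lem:lower}
$\Csq\ge2\epsilon$ and $\Cq\ge2\omega\epsilon$.
\end{lemma}

\begin{proof}
Suppose that in each use the senders can independently produce $a,b$ which win with probability $w$, whatever $x,y$ are. Then $x\mapsto Y_1$ and $y\mapsto Y_2$ are binary erasure channels of capacity $w\epsilon$ each, so the sum rate $2w\epsilon$ is achievable. A PR-box gives $w=1$.

With a fresh state $(\ket{00}+\ket{11})/\sqrt2$, let Alice measure $\sigma_Z$ if $x=0$ and $\sigma_X$ if $x=1$, and let Bob measure $(\sigma_Z+(-1)^y\sigma_X)/\sqrt2$. The outcomes $(-1)^a,(-1)^b$ have correlation $(-1)^{xy}/\sqrt2$, which gives $w=\omega$.
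\end{proof}

\subsection{An upper bound for Channel II}

For a distribution $P$ of the four input bits of one use, put $w=P(\win)$ and
\begin{equation}\label{eq:Phi}
\Phi(P)=2w\ln\frac{2\omega}{w}+(1-\ln2)\,w\,\big[H(x\mid\win)+H(y\mid\win)\big].
\end{equation}
The entropies are conditioned on the event that the use is won. With the value $0$ at $w=0$, the function $\Phi$ is continuous.

\begin{lemma}[Upper bound for Channel II]\label{lem:II}
Suppose $(R_1,R_2)$ is achieved by quantum codes in which the input distribution of every use, averaged over the messages, lies in a set $\mathcal P$. Then
\[
R_1+R_2\le\epsilon\sup_{P\in\mathcal P}\Phi(P)+2\epsilon^2 .
\]
\end{lemma}

We again decode and re-encode, this time playing only on the unerased positions. A change of measure, of the kind usual in channel converses \cite{PPV}, then turns Lemma \ref{lem:game} into a bound on entropies.

\begin{proof}
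Let $X$ denote all the inputs in a block and $S$ the set of unerased positions. The receivers see $(S,U)$ and $(S,V)$, where $U=x_S$ and $V=y_S$. Write $p(\sigma)$ and $p(\sigma|X)$ for the law of $S$ and its law given $X$. Write $p_1(u|\sigma)$ and $p_2(v|\sigma)$ for the laws of $U$ and $V$ given $S=\sigma$. Let $t\in(0,1)$ be a constant, to be chosen at the end.

\emph{Step 1: the game.} Fix $\sigma$ with $p(\sigma)>0$, and play $|\sigma|$ games. On question $u$, Alice encodes $d_1(\sigma,u)$ and obtains $(x,a)$. She answers $a_\sigma$ if $x_\sigma=u$, and passes otherwise. Bob does the same with $d_2(\sigma,v)$. Then
\begin{equation}\label{eq:W}
\E\left[\frac{\ind\{D,\ S=\sigma,\ U=u,\ V=v\}}{p(S|X)}\right]\le\frac{W(u,v)}{N}.
\end{equation}
To see this, note that the event fixes the messages to be $d_1(\sigma,u)$ and $d_2(\sigma,v)$, which has probability $1/N$. It next requires that $x_\sigma=u$, that $y_\sigma=v$ and that all uses in $\sigma$ are won, which has conditional probability $W(u,v)$. Finally it requires $S=\sigma$, whose probability given the inputs cancels the denominator.

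Take $f(u)=p_1(u|\sigma)^{t/2}$ and $g(v)=p_2(v|\sigma)^{t/2}$. We have $\alpha(u)\le1$ and
\[
\sum_u\alpha(u)\le\sum_m\sum_u\Pr(x_\sigma=u\mid M_1=m)=N_1 .
\]
So H\"older's inequality gives $\sum_uf(u)^2\alpha(u)\le\sum_up_1(u|\sigma)^t\alpha(u)^{1-t}\le N_1^{1-t}$, and likewise for Bob. By Lemma \ref{lem:game},
\begin{equation}\label{eq:fg}
\sum_{u,v}f(u)g(v)W(u,v)\le(2\omega)^{|\sigma|}N^{(1-t)/2}.
\end{equation}

\emph{Step 2: entropies.} Multiply \eqref{eq:W} by $p(\sigma)(2\omega)^{-|\sigma|}f(u)g(v)$, sum over $u,v,\sigma$, and use \eqref{eq:fg}. The result is $\E[\ind_D\,2^{-Z}]\le N^{-(1+t)/2}$, where
\[
Z=\log\frac{p(S|X)}{p(S)}+|S|\log(2\omega)+\frac t2\log\frac1{p_1(U|S)\,p_2(V|S)} .
\]
By Jensen's inequality, $\E[Z\mid D]\ge\frac{1+t}2\log N+\log\Pr(D)$. Outside $D$ we still have $Z\ge\log p(S|X)\ge n\log(\epsilon(1-\epsilon))$. Since $\Pr(D)\to1$,
\begin{equation}\label{eq:block}
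\frac{1+t}2\,n(R_1+R_2)-o(n)\le\E Z=I(X;S)+\E|S|\log(2\omega)+\frac t2\big[H(U|S)+H(V|S)\big].
\end{equation}

\emph{Step 3: single uses.} Let $P_i$ be the input distribution of use $i$, and $w_i=P_i(\win)$. Then $\E|S|=\epsilon\sum_iw_i$. Subadditivity of entropy gives $H(U|S)\le\epsilon\sum_iw_iH(x_i\mid\win_i)$, and similarly for $V$. As the channel is memoryless, it also gives
\[
I(X;S)\le\sum_i\big[h(\epsilon w_i)-w_ih(\epsilon)\big]\le\sum_i\Big[\epsilon w_i\log\frac1{w_i}+\frac{\epsilon^2}{\ln2}\Big].
\]
The last step uses $z(1-z)\le-(1-z)\ln(1-z)\le z$, on the left at $z=\epsilon$ and on the right at $z=\epsilon w_i$.

Now choose $t=1/\ln2-1\approx0.44$, substitute these bounds in \eqref{eq:block}, and multiply by $(2\ln2)/n$. This yields
\[
R_1+R_2\le\frac\epsilon n\sum_i\Phi(P_i)+2\epsilon^2+o(1).\qedhere
\]
\end{proof}

\subsection{The two separations on Channel II}

The entropies in \eqref{eq:Phi} are at most $1$, and $1+\ln z\le z$. So for every $P$,
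\begin{equation}\label{eq:max}
\Phi(P)\le2w\Big(1+\ln\frac\omega w\Big)\le2\omega .
\end{equation}
Moreover, $\Phi(P)=2\omega$ only if $w=\omega$ and each of $x,y$ is uniform given a win. The inequality gives one separation, and its equality case gives the other.

\begin{lemma}[Entanglement against PR-boxes]\label{lem:qs}
$\Cq\le2\omega\epsilon+2\epsilon^2$. Hence $\Cq<\Csq$ for $\epsilon<1-\omega\approx0.146$.
\end{lemma}

\begin{proof}
Combine Lemma \ref{lem:II} with \eqref{eq:max}, and compare with $\Csq\ge2\epsilon$.
\end{proof}

\begin{lemma}[Shared randomness against entanglement]\label{lem:cq}
There is a constant $\delta>0$, independent of $\epsilon$, such that $\Ccl\le(2\omega-\delta)\epsilon+2\epsilon^2$. Hence $\Ccl<\Cq$ for $\epsilon<\delta/2$.
\end{lemma}

\begin{proof}
With deterministic encoders, $(x,a)$ and $(y,b)$ are independent in every use. Such product distributions form a compact set and $\Phi$ is continuous. By Lemma \ref{lem:II}, it therefore suffices to show that no product distribution has $\Phi(P)=2\omega$.

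Every product distribution satisfies
\begin{equation}\label{eq:bell}
1-w\ge\min_uP(x=u)\,\min_vP(y=v).
\end{equation}
This is the usual CHSH argument. If the right side is nonzero, draw $a_0,a_1,b_0,b_1$ independently, $a_u$ from the law of $a$ given $x=u$ and $b_v$ from the law of $b$ given $y=v$. The four bits $a_u\oplus b_v\oplus uv$ have odd sum, so $\sum_{u,v}P(\ell=1\mid x=u,y=v)\ge1$, which implies \eqref{eq:bell}.

If $\Phi(P)=2\omega$, then $w=\omega$, and each value of $x$ and of $y$ has probability at least $\omega/2$. Then \eqref{eq:bell} gives $1-\omega\ge\omega^2/4$. But $\omega>5/6$, so $1-\omega<1/6<\omega^2/4$, a contradiction. The last claim follows from $\Cq\ge2\omega\epsilon$.
\end{proof}

Lemmas \ref{lem:lower}, \ref{lem:qs} and \ref{lem:cq} prove part 2 of the theorem.

\section{Discussion and conclusion}\label{sec:end}

Decoding and re-encoding, together with Lemma \ref{lem:game}, has given both separations for arbitrary block codes:
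\begin{itemize}
\item Channel I: $\Ccl\le\Cq\le\log(2+\sqrt2)<2=\Csq$.
\item Channel II, for small $\epsilon$: $\Ccl<\Cq=2\omega\epsilon+O(\epsilon^2)<\Csq$.
\end{itemize}
In particular, the strategy of \cite{QS} with one Bell pair per use is optimal on Channel II to first order in $\epsilon$.

The reduction needs each decoder to see only its own output, since that is what lets each player run it alone. The common device of merging the receivers, used for example in \cite{HMAD}, loses too much here. On Channel I, a merged receiver gets two bits from Alice when Bob's input is fixed. On Channel II, take $x,y$ uniform, $b=0$, and $a=0$ or uniform according as $x=0$ or $1$. This product input has $I(X_1,X_2;Y_1,Y_2)=\frac74\epsilon+O(\epsilon^2)$, and $\frac74>2\omega$.

Two questions remain. On Channel II our constant $\delta$ is small, and we have not found the first-order term of $\Ccl$. On Channel I we have not decided whether entanglement helps at all.

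\appendix

\section{The numerical values in the original analysis}\label{app:compare}

The proof of the theorem does not use this appendix. It accounts for three intermediate values in the January 2017 arXiv version of \cite{QS} which we do not reproduce.

\emph{The classical bound $1.255\epsilon$ on Channel II.} This coefficient is $\frac34\ln\frac{16}3$, so it is in nats, while the quantum rate $1.707\epsilon$ to which it is compared is in bits. In bits it is $1.811$, which gives no separation and is weaker than Lemma \ref{lem:cq}. It cannot hold as $1.255$ bits either. With fresh shared random bits $r,s$, the choice $a=(x\oplus r)s$, $b=ry$ gives $\ell=(x\oplus r)(y\oplus s)$. This wins with probability $3/4$ for all $x,y$, so $\Ccl\ge1.5\epsilon$ by the proof of Lemma \ref{lem:lower}.

\emph{The winning frequency $0.8536$.} The quantum bound for Channel II in \cite{QS} assumes that at most a fraction $\omega$ of the uses are won. The senders choose their own questions, however, and can win every use by always sending $00$. Lemma \ref{lem:II} allows every value of $w$.

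\emph{The value $\Ccl=1$ on Channel I.} This is reported in \cite{QS} from a numerical maximization of $I(X_1;Y_1)+I(X_2;Y_2)$ over one channel use. The separation does not need it, and we do not claim it for block codes. Setting $a=b=0$ in \eqref{eq:chI} gives $Y_1=x\bar y$ and $Y_2=y\bar x$, and the zero-error codes of this channel are the \emph{recovering pairs} of set families. So $\Ccl=1$ would imply Simonyi's sandglass conjecture, that such pairs have $N_1N_2\le2^n$ \cite{AS,NY,MSV}, of which we know no proof.

\end{document}
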